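# Ignorant versus Informed Adversaries in Local Bayesian Differential Privacy over Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian differential privacy (BDP) protects each tuple of a correlated database against adversaries who know any subset of the other tuples. Many analyses treat only the *ignorant* adversary, who knows none. We ask how much this omission can cost for local mechanisms on a lazy, stationary Markov chain. Suppose the chain has $k$ states, each of stationary probability at least $e^{-L}$. We show that privacy loss $\varepsilon$ against the ignorant adversary implies BDP with budget
$$O\big(\min\{k(L+\varepsilon),\ k^2\ln k\cdot L\varepsilon\}\big),$$
regardless of the length of the database and the mixing time. When $L$ exceeds a constant multiple of $\ln k$, this is optimal up to constants for $\varepsilon\ge 1/k$, and up to the factor $\ln k$ for smaller $\varepsilon$. For symmetric binary chains the optimal factor is exactly 2. In particular, the ignorant adversary need not be the hardest one on a lazy binary chain, contrary to an earlier claim. Our main tool is an entrywise perturbation bound for multi-step transition probabilities that is uniform in the number of steps.

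## 1 Introduction

When tuples are correlated, what a sanitized database reveals about one of them depends on what the observer already knows. Bayesian differential privacy [2] therefore quantifies over every set of known tuples and every assignment of values to them. This makes the guarantee strong but hard to verify. It is much more convenient to analyze an adversary who knows only the data distribution.

Chakrabarti, Gao, Saraf, Schoenebeck and Yu [1] follow this route for randomized response on a lazy binary Markov chain. They compute the loss of the ignorant adversary in closed form, and argue that knowing tuples can only lower the loss. The intuition is that a known tuple blocks all the evidence lying beyond it.

Known tuples also have a second effect. A known value, together with a hypothesis about the target, can force the chain to behave atypically over the whole interval between them. Every noisy report in that interval then tests the hypothesis. This suggests a quantitative question:

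> If a local mechanism is private against the ignorant adversary, how much more can an informed adversary learn?

One might expect the answer to grow with the length of the interval, or at least with the mixing time. We show that it is bounded independently of both.

### 1.1 Our Contribution

Consider lazy, stationary chains with at most $k$ states, each of probability at least $e^{-L}$, and local mechanisms whose ignorant loss is at most $\varepsilon$. The chain need not be reversible, and each tuple may use a different channel. Up to absolute constants, the largest possible BDP loss is as follows.

| Ignorant loss | Largest BDP loss |
|---|---|
| $\varepsilon\le 1/k$ | between $k^2L\varepsilon$ and $k^2\ln k\cdot L\varepsilon$ |
| $1/k\le\varepsilon\le L$ | $kL$ |
| $\varepsilon\ge L$ | $k\varepsilon$ |

The upper bounds always hold. The lower bounds hold for $L\ge C_0\ln k$, where $C_0$ is an absolute constant. We do not close the $\ln k$ gap in the first row.

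For binary chains, the setting of [1], the answer is $\Theta(\min\{L\varepsilon,L+\varepsilon\})$, and randomized response attains it. Calibrating to the ignorant adversary can thus understate the loss by an arbitrarily large factor. If the binary chain is symmetric, the factor is at most 2, and this is best possible.

### 1.2 Related Work

Yang, Sato and Nakagawa [2] show that the ignorant adversary is the worst one in a positively correlated Gaussian model. Li, Ren, Yang and Yang [7] observe that knowledge can increase the loss under negative correlation, and give a chain rule for noisy linear queries. Privacy against the ignorant adversary is an instance of Pufferfish privacy [3], also called inferential privacy [4]. It is the guarantee provided by the Markov quilt mechanism [5] and by recent optimal local redaction mechanisms [6]. Conversions from differential privacy (DP) to BDP [8, 9] give the closest previous bounds for our question, and we compare with them in Section 4. We know of no earlier valid comparison of the two adversaries that is uniform in both length and mixing time.

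O'Cinneide [10] proved that small relative changes in a transition matrix cause small relative changes in its stationary distribution; see also [11, 12]. We need an analogue for a fixed number of steps and time-varying perturbations. When all marginals are exactly uniform, related length-independent sensitivity bounds appear in work on regular branching programs [13, 14]. Our proof uses tree embeddings [15] to cluster states by effective resistance, a kind of clustering studied in [17]. The summation by parts across scales is modeled on paraproducts in harmonic analysis [18].

**Roadmap** Section 2 gives definitions and the results we quote. Section 3 states our theorems and reduces the upper bound to four lemmas. Section 4 gives a small explicit example and compares with previous bounds. The remaining proofs are in Appendix A.

## 2 Preliminaries

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We write $a=e^{\pm\delta}b$ for $e^{-\delta}b\le a\le e^\delta b$, entrywise for vectors and matrices.

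### 2.1 Markov Chains

Let $P$ be an irreducible transition matrix on a set $\Omega$ of $k\ge2$ states. We assume that $P$ is *lazy*, meaning $P(x,x)\ge1/2$ for all $x$. Let $\pi$ be its stationary distribution, let $0<p\le\min_x\pi(x)$, and put
$$L=\ln(1/p)\ge\ln k,\qquad Q(x,y)=\pi(x)P(x,y).$$
The database $X_1,\dots,X_N$ is the stationary chain.

**Definition 1.** A Markov chain $Y_0,\dots,Y_n$ on $\Omega$, possibly time-inhomogeneous, is *$\varepsilon$-close* to $P$ if $\Pr[Y_t=x,Y_{t+1}=y]=e^{\pm\varepsilon}Q(x,y)$ for all $t,x,y$.

Such a chain has marginals $e^{\pm\varepsilon}\pi$ and transition matrices $e^{\pm2\varepsilon}P$.

### 2.2 Bayesian Differential Privacy

A *local mechanism* outputs $Z_1,\dots,Z_N$. Given the database, these are independent, and $Z_t$ is drawn from a distribution $B_t(\cdot\mid X_t)$ on a finite set.

**Definition 2.** The *BDP loss* of a mechanism is
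$$\varepsilon_*=\max\ \ln\frac{\Pr[\mathbf Z=\mathbf z\mid X_i=x,\ \mathbf X_K=\mathbf x_K]}{\Pr[\mathbf Z=\mathbf z\mid X_i=x',\ \mathbf X_K=\mathbf x_K]}.$$
The maximum is over targets $i$, sets $K\subseteq[N]\setminus\{i\}$, possible outputs $\mathbf z$, and values for which both conditioning events have positive probability. The *ignorant loss* $\varepsilon_0$ is the same maximum restricted to $K=\emptyset$.

A mechanism is $\varepsilon$-BDP exactly when $\varepsilon_*\le\varepsilon$.

### 2.3 Quoted Results

**(F1)** If two irreducible transition matrices on $k$ states agree up to factors $e^{\pm\delta}$, then their stationary distributions agree up to factors $e^{\pm2k\delta}$ [10].

**(F2)** In a connected graph on $k$ vertices with edge conductances $c_{ww'}$, the effective resistance $R$ is a metric. Every function $F$ satisfies
$$(F(x)-F(y))^2\le R(x,y)\sum_{\{w,w'\}}c_{ww'}(F(w)-F(w'))^2.$$
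Moreover, $\sum_{\{w,w'\}}c_{ww'}R(w,w')=k-1$ (Foster's theorem). See [16].

**(F3)** For every metric $d$ on $k\ge 2$ points there is a random ultrametric $d'\ge d$ with $\mathbb E\,d'(x,y)\le C\ln k\cdot d(x,y)$ for all $x,y$ [15].

## 3 From the Ignorant Adversary to All Adversaries

Define
$$\Gamma(\varepsilon)=\min\{k(L+\varepsilon),\ k^2\ln k\cdot L\varepsilon\}.$$

**Theorem 1.** *For every chain as in Section 2.1 and every $N$, every local mechanism with $\varepsilon_0\le\varepsilon$ satisfies $\varepsilon_*\le C\,\Gamma(\varepsilon)$.*

Locality is essential. On a symmetric binary chain, publishing $X_1\oplus X_2$ has $\varepsilon_0=0$ and $\varepsilon_*=\infty$.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds for all $k\ge2$, $p\le k^{-C_0}$ and $\varepsilon>0$. Some lazy, irreducible, stationary chain with at most $k$ states and $\min\pi\ge p$ admits a local mechanism with*
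$$\varepsilon_0\le\varepsilon\qquad\text{and}\qquad\varepsilon_*\ge c\min\{k(L+\varepsilon),\ k^2L\varepsilon\}.$$
*The mechanism applies the same symmetric randomized response to one bit of each tuple.*

Theorem 2 is proved in Appendix A.4. Its chain has a set of rare states that is very hard to re-enter. If the chain is in that set at two distant times, it has most likely stayed there throughout, and staying there biases the reported bit.

### 3.1 Proof Outline for Theorem 1

We first show that the posterior is close to the prior on adjacent pairs of tuples. The main work is to extend this to distant pairs.

**Lemma 1.** *If a local mechanism has $\varepsilon_0\le\varepsilon$, then given any possible output $\mathbf z$, the database is a Markov chain that is $2\varepsilon$-close to $P$.*

*Proof.* By Bayes' rule the posterior marginals are $e^{\pm\varepsilon}\pi$. By locality the posterior is Markov, with transitions
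$$\frac{P(x,y)\beta(y)}{\sum_{y'}P(x,y')\beta(y')},\qquad \beta(y)=\Pr[\mathbf z_{t+1:N}\mid X_{t+1}=y].$$
Summing the ignorant guarantee for $X_{t+1}$ over the first $t$ outputs gives $\beta(y)\le e^\varepsilon\beta(y')$ for all $y,y'$. So these transitions are $e^{\pm\varepsilon}P$. ∎

**Theorem 3.** *If $Y$ is $\varepsilon$-close to $P$, then for all $n\ge1$ and all states $x,y$,*
$$\Pr[Y_0=x,\ Y_n=y]=e^{\pm C\Gamma(\varepsilon)}\,\pi(x)P^n(x,y).$$

*Proof of Theorem 1 from Theorem 3.* The ratio in Definition 2 is the posterior odds of $x$ against $x'$ given $\mathbf x_K$, divided by the prior odds. Let $a<i<b$ be the nearest known indices. Under either Markov law, the conditional probability of $X_i=x$ is proportional to
$$\Pr[X_a=x_a,X_i=x]\,\Pr[X_i=x,X_b=x_b]\,/\,\Pr[X_i=x].$$
If a side has no known index, its condition is omitted. Lemma 1 and Theorem 3 now give $\varepsilon_*\le C\Gamma(2\varepsilon)+C\varepsilon\le C\Gamma(\varepsilon)$. ∎

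To prove Theorem 3, we first estimate transition probabilities by a single best path. Fix $n$ and give each pair $w\ne w'$ the weight $\omega(w,w')=\min\{1,nP(w,w')\}$. Let $W(x,y)$ be the largest product of weights along a simple path from $x$ to $y$ with at most $n$ edges. In particular $W(x,x)=1$.

**Lemma 2.** *If a chain $Y$ has transition matrices $P_t=e^{\pm\delta}P$, then*
$$\Pr[Y_n=y\mid Y_0=x]=e^{\pm Ck(L+\delta)}\,W(x,y).$$

The proof is in Appendix A.1. This error does not vanish with $\delta$, so small perturbations need a further argument.

Let $Y$ be 1-close to $P$, with $J=\Pr[Y_0=x,Y_n=y]>0$. Define the random variables
$$u_t=\Pr[Y_0=x\mid Y_t],\qquad v_t=\Pr[Y_n=y\mid Y_t].$$
The Markov property gives
$$\mathbb E[u_t\mid Y_{t+1}]=u_{t+1},\qquad\mathbb E[v_{t+1}\mid Y_t]=v_t,\qquad\mathbb E[u_tv_t]=J.\tag{1}$$
For $0\le t<n$, the *energy* of step $t$ is
$$\eta_t=u_t\big(\sqrt{v_{t+1}}-\sqrt{v_t}\big)^2+v_{t+1}\big(\sqrt{u_t}-\sqrt{u_{t+1}}\big)^2.$$

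**Lemma 3.** $\sum_t\mathbb E\,\eta_t\le CkL\cdot J$.

**Lemma 4.** *Let $g_t$ be functions of $(Y_t,Y_{t+1})$ with $|g_t|\le1$ and $\mathbb Eg_t=0$. Suppose there are functions $\xi_t$ of $Y_t$ such that*
$$\mathbb E[g_t\mid Y_t]=\xi_t,\qquad\mathbb E[g_t\mid Y_{t+1}]=\xi_{t+1}.\tag{2}$$
*Then*
$$\Big|\sum_t\mathbb E\big[g_t\,u_t(v_{t+1}-v_t)\big]\Big|\le Ck\ln k\sum_t\mathbb E\,\eta_t+CkJ.$$

The proofs are in Appendices A.2 and A.3. Lemma 4 is the key step. Its left side is linear in the increments, whereas the energy is quadratic in small increments. The necessary cancellation comes from (2).

*Proof of Theorem 3.* Applying Lemma 2 to both $Y$ and the unperturbed chain gives the bound $Ck(L+\varepsilon)$. This suffices for $\varepsilon\ge1$. So assume $\varepsilon<1$. We may also assume $P^n(x,y)>0$, since otherwise both sides vanish.

Let $Q_t$ be the law of $(Y_t,Y_{t+1})$, and put $Q_t^s=(1-s)Q+sQ_t$ for $s\in[0,1]$. These laws have consistent marginals $\pi_t^s$, so they define a Markov chain that is 1-close to $P$. For that chain, set
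$$g_t=\partial_s\ln Q_t^s(Y_t,Y_{t+1}),\qquad\xi_t=\partial_s\ln\pi_t^s(Y_t).$$
Then (2) holds, $\mathbb Eg_t=0$, and $|g_t|\le e^\varepsilon-1\le2\varepsilon$.

The logarithmic derivative of a trajectory's probability is $\xi_0+\sum_t(g_t-\xi_t)$. Hence
$$\partial_sJ=\mathbb E[\xi_0u_0v_0]+\sum_t\mathbb E[(g_t-\xi_t)u_tv_{t+1}]=\mathbb E[\xi_0u_0v_0]+\sum_t\mathbb E[g_tu_t(v_{t+1}-v_t)],$$
where we used $\mathbb E[\xi_tu_tv_{t+1}]=\mathbb E[\xi_tu_tv_t]=\mathbb E[g_tu_tv_t]$. Lemmas 3 and 4 give $|\partial_s\ln J|\le Ck^2\ln k\cdot L\varepsilon$. Integrating over $s$ finishes the proof. ∎

### 3.2 Symmetric Binary Chains Cost Exactly a Factor of Two

**Theorem 4.** *On a stationary binary chain with $P(0,1)=P(1,0)=\theta\in(0,1/2)$, every local mechanism satisfies $\varepsilon_*\le2\varepsilon_0$. No smaller constant works for all $\theta$, even for randomized response.*

The proof is in Appendix A.5. Thus, on symmetric chains, the mechanism of [1] is $\varepsilon$-BDP if its ignorant loss is calibrated to $\varepsilon/2$.

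## 4 Comparative Evaluation

### 4.1 The Ignorant Adversary Is Not Always the Hardest

Take the symmetric binary chain with $\theta=1/4$, and flip each bit with probability $1/20$. For the ignorant adversary, the target's own report contributes a likelihood ratio of at most 19. The reports on each side contribute at most $(1-\theta)/\theta=3$. So $e^{\varepsilon_0}\le171$ for every $N$.

Now let the adversary know $X_1=X_5=1$, target $X_3$, and observe only zeros. If $X_3=0$, then $X_2$ is uniform and $Z_2=0$ has probability $0.5$. If $X_3=1$, then $X_2=0$ has probability $0.1$ and $Z_2=0$ has probability $0.14$. The same holds for $Z_4$, so
$$e^{\varepsilon_*}\ge19\,(0.5/0.14)^2>242.$$

This contradicts Theorem 2 of [1]. That proof assumes that the worst known values agree with the output, and here they disagree with it. The computation of the ignorant loss in Theorem 1 of [1] is unaffected.

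### 4.2 Comparison with Conversions from DP

A local mechanism with $\varepsilon_0\le\varepsilon$ is $\varepsilon$-DP, as one sees by summing over all outputs but one. The conversions in [8, 9] therefore apply to our question.

On symmetric binary chains, the basic bound of [8] is $\varepsilon+6\ln\frac{1-\theta}{\theta}$. A refinement reduces the additive term at the price of a factor that grows with the mixing time; see [1, Section 4.2]. The Markov bound of [9] depends on the ratio of the largest to the smallest transition probability. All of these diverge as $\theta\to0$, whereas Theorem 4 gives $2\varepsilon$. The improvement comes from using the full ignorant guarantee, which is stronger than DP.

## 5 Conclusion

For local mechanisms on lazy, stationary Markov chains, protection against the ignorant adversary implies protection against all adversaries. The worst-case price is governed by the number of states and the rarity of the rarest one.

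Three questions remain. The first is whether the factor $\ln k$, which enters only through (F3), can be removed. The second is the optimal dependence on $k$ when $\pi$ is nearly uniform, a case that Theorem 2 does not cover. The third is whether reversible chains admit a better dependence on $k$.

## A Detailed Proofs

### A.1 Proof of Lemma 2

Set $P_t=P$ for $t\ge n$. Start the chain at $x$, let $\tau\ge 0$ be the hitting time of $y$, and write $W=W(x,y)$.

**Upper bound.** If $\tau\le n$, erasing loops leaves a simple path from $x$ to $y$ whose edges were traversed in order by time $n$. For a fixed path this has probability at most $\prod\min\{1,ne^\delta P(w,w')\}$, by the Markov property at the successive traversal times. There are at most $k^k$ simple paths, so
$$\Pr[Y_n=y]\le\Pr[\tau\le n]\le(ke^\delta)^kW.$$
If $n\ge k$, the length restriction in $W$ is vacuous, and the same argument gives
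$$\Pr[\tau\le jn]\le(jke^\delta)^kW\qquad(j\ge1).\tag{3}$$

**Returning to $y$.** Start the chain at $y$ at an arbitrary time, and let $\mu_t$ be its law at later times. We claim that
$$\mu_t(y)\ge\big(pe^{-3\delta}/(4k)\big)^k\quad\text{for all }t.\tag{4}$$

Let $S\ni y$ be a proper subset of $\Omega$. By stationarity and irreducibility, $q=Q(S,S^c)=Q(S^c,S)>0$. Choose $w\notin S$ with $Q(w,S)\ge q/k$. Then $P_t(w,S)\ge e^{-\delta}q/k$, while $P_t(w',S^c)\le e^\delta q/p$ for every $w'\in S$.

Put $\zeta=pe^{-2\delta}/(2k)$, and suppose that $\mu_t(S\cup\{w\})\ge m$ for all $t$.

- If $\mu_t(S)\le\zeta m$, then $\mu_t(w)\ge m/2$. The flow into $S$ is at least $me^{-\delta}q/(2k)=\zeta me^\delta q/p$, which is at least the flow out. So $\mu_{t+1}(S)\ge\mu_t(S)$.
- If $\mu_t(S)>\zeta m$, laziness gives $\mu_{t+1}(S)\ge\zeta me^{-\delta}/2$.

Since $S$ initially has mass 1, we get $\mu_t(S)\ge\zeta me^{-\delta}/2$ for all $t$. Growing $S$ from $\{y\}$ to $\Omega$ by this rule and multiplying the bounds proves (4).

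**Hitting $y$.** By (4), it remains to show that $\Pr[\tau\le n]\ge e^{-Ck(L+\delta)}W$. Let $M=C_1k(L+\delta)$ for a large absolute constant $C_1$.

If $n\le2M$, following the best path directly has probability at least $(ne^\delta)^{-k}W$. This suffices because $\ln n\le C(L+\delta)$.

Otherwise put $\gamma=M/n<1/2$. Let $T$ be independent of the chain, with $\Pr[T=t]=\gamma(1-\gamma)^t$ for $t\ge0$. Let $\nu$ be the law of $Y_T$, and let $G(x,\cdot)$ be the corresponding law for the unperturbed chain. Then
$$\nu=\gamma\mathbf 1_x+(1-\gamma)\nu\bar P,$$
where $\bar P(w,\cdot)$ is the average of the rows $P_t(w,\cdot)$ with weights proportional to $\Pr[T=t,Y_t=w]$. Thus $\nu$ is stationary for the chain that follows $\bar P=e^{\pm\delta}P$ and restarts at $x$ with probability $\gamma$. By (F1), $\nu(y)\ge e^{-2k\delta}G(x,y)$.

For the unperturbed chain, let $f(w,w')$ be the probability of hitting $w'$ from $w$ by time $T$. Memorylessness gives
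$$G(w,w')=f(w,w')G(w',w'),\qquad f(w,w'')\ge f(w,w')f(w',w'').$$
The first identity and $\pi G=\pi$ imply $G(w,w)\ge\pi(w)\ge p$.

Fix $w\neq w'$ and put $a=P(w,w')/\gamma$. Starting from $w$, the expected number of traversals of this edge by time $T$ is $(1-\gamma)G(w,w)a\ge pa/2$. Given at least one traversal, the expected number is at most $1+a$. Hence
$$f(w,w')\ge\frac{pa}{2(1+a)}\ge\frac{p}{4M}\,\omega(w,w').$$
Multiplying along the best path gives
$$\nu(y)\ge e^{-2k\delta}\big(p/(4M)\big)^kW.\tag{5}$$

On the other hand, (3) gives
$$\nu(y)\le\Pr[\tau\le T]\le\Pr[\tau\le n]+\sum_{j\ge1}e^{-jM}\big((j+1)ke^\delta\big)^kW.$$
The sum is at most $2e^{-M}(2ke^\delta)^kW$. Since $L\ge\ln k$, this is at most half the right side of (5) when $C_1$ is large. The required bound on $\Pr[\tau\le n]$ follows. ∎

### A.2 Proof of Lemma 3

For nonnegative vectors write $H^2(a,b)=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$. If $a$ is a probability vector, the inequality $a_i\ln(a_i/b_i)\ge2a_i-2\sqrt{a_ib_i}$ gives
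$$H^2(a,b)\le\sum_ia_i\ln(a_i/b_i)+\sum_ib_i-1.\tag{6}$$

Let $P_t=e^{\pm2}P$ be the transition matrices of $Y$, and let $\widehat{\mathbb E}$ denote expectation given $Y_0=x$ and $Y_n=y$. The conditioned chain has transitions $\widehat P_t(w,w')=P_t(w,w')v_{t+1}(w')/v_t(w)$. Its marginal at time $t$ has density $u_tv_t/J$ with respect to the law of $Y_t$. Therefore
$$\sum_t\mathbb E\big[u_t(\sqrt{v_{t+1}}-\sqrt{v_t})^2\big]=J\,\widehat{\mathbb E}\sum_tH^2\big(\widehat P_t(Y_t,\cdot),P_t(Y_t,\cdot)\big).\tag{7}$$

Applying (6) directly would charge heavily for very unlikely transitions, so we first raise their weights. Put $\omega(w,w)=1$, and define $P_t^\sharp=P_t/\omega$ entrywise on the support of $P$, and 0 elsewhere. Then $0\le P_t^\sharp-P_t\le e^2/n$. So each row of $P_t^\sharp$ has mass at most $1+e^2k/n$, and its $H^2$ distance from the same row of $P_t$ is at most $e^2k/n$.

Every conditioned trajectory contains a simple path from $x$ to $y$, and $\omega\le1$. Hence, along every such trajectory,
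$$\prod_t\frac{\widehat P_t(Y_t,Y_{t+1})}{P_t^\sharp(Y_t,Y_{t+1})}=\frac{\prod_t\omega(Y_t,Y_{t+1})}{\Pr[Y_n=y\mid Y_0=x]}\le\frac{W(x,y)}{\Pr[Y_n=y\mid Y_0=x]}\le e^{CkL},$$
by Lemma 2. Now (6) gives $\widehat{\mathbb E}\sum_tH^2(\widehat P_t(Y_t,\cdot),P_t^\sharp(Y_t,\cdot))\le CkL+e^2k$. By the triangle inequality for $H$, the quantity (7) is at most $CkL\cdot J$.

Time reversal preserves $\pi$, laziness, irreducibility and closeness, and exchanges $u$ with $v$. So the second term of $\eta_t$ obeys the same bound. ∎

### A.3 Proof of Lemma 4

For a sequence $F_t$ of functions of $Y_t$, write $\Delta F_t=F_{t+1}-F_t$. By (2),
$$\sum_t\mathbb E[g_t\Delta F_t]=\mathbb E[\xi_nF_n]-\mathbb E[\xi_0F_0].\tag{8}$$
We first prove a version of the lemma for bounded sequences. We then apply it on each dyadic range of $(u_t,v_t)$.

**Claim.** *Let $U_t,V_t$ be functions of $Y_t$ with absolute value at most $C$. Let $\hat\eta_t\ge0$ be functions of $(Y_t,Y_{t+1})$, and put $\mathcal E_t=\mathbb E\hat\eta_t$. Suppose that for each $F\in\{U,V\}$,*
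$$(\Delta F_t)^2\le C\hat\eta_t,\qquad|\Delta F_t-A_t-A_t'|\le C\hat\eta_t,\qquad|A_t|+|A_t'|\le C\big(\sqrt{\hat\eta_t}+\hat\eta_t\big),\tag{9}$$
*for some $A_t,A'_t$ with $\mathbb E[A_t\mid Y_{t+1}]=0$ and $\mathbb E[A_t'\mid Y_t]=0$. Then*
$$\Big|\sum_t\mathbb E[g_tU_t\Delta V_t]\Big|\le Ck\ln k\sum_t\mathcal E_t+Ck\big(\mathbb E|U_0|+\mathbb E|U_n|\big).$$

*Proof of the Claim.* **Clustering the states.** Give the pair $\{w,w'\}$ conductance $c_{ww'}=Q(w,w')+Q(w',w)$. By (F2) and (F3), there is an ultrametric $d'\ge R$ with $\sum c_{ww'}d'(w,w')\le Ck\ln k$.

For $j\in\mathbb Z$, let $\mathcal P_j$ be the partition into classes of the equivalence relation $d'\le2^j$. Let $\kappa_j$ be the total conductance between different classes. The partitions are nested, and
$$\sum_j2^j\kappa_j\le2\sum c_{ww'}d'(w,w')\le Ck\ln k.\tag{10}$$
Let $F_t^j$ be the conditional expectation of $F_t$ given the $\mathcal P_j$-class of $Y_t$.

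**Averaging changes $F$ little.** We have
$$|F_t(w)-F_t(w')|\le|F_{t+1}(w')-F_t(w)|+|F_{t+1}(w')-F_t(w')|.$$
Laziness gives $\sum_wQ(w,w')\le2Q(w',w')$. Together with 1-closeness and (9), this yields
$$\sum_{w,w'}Q(w,w')\big(F_t(w)-F_t(w')\big)^2\le C\,\mathbb E(\Delta F_t)^2\le C\mathcal E_t.$$
The same bound holds for $F_{t+1}$, using the loop at $w$. Each class has resistance diameter at most $2^j$, so (F2) gives
$$|F_s-F_s^j|\le C\min\big\{1,\sqrt{2^j\mathcal E_t}\big\}\qquad\text{for }s\in\{t,t+1\}.\tag{11}$$

**The averages move slowly.** We show that
$$\mathbb E|\Delta F_t^j|\le C\big(\mathcal E_t+\sqrt{\kappa_j\mathcal E_t}+\kappa_j\sqrt{2^j\mathcal E_t}\big).\tag{12}$$
Put $\tilde A=A_t-(F_{t+1}-F_{t+1}^j)$ and $\tilde A'=A_t'+(F_t-F_t^j)$. Then $|\Delta F_t^j-\tilde A-\tilde A'|\le C\hat\eta_t$.

Let $D$ be the event that $Y_t$ and $Y_{t+1}$ lie in different classes, so that $\Pr[D]\le e\kappa_j$. By (9), (11) and Cauchy–Schwarz, $\mathbb E[(|\tilde A|+|\tilde A'|)\mathbf 1_D]$ is at most the right side of (12). This bounds the contribution of $D$.

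For a class $S$, the variable $\Delta F_t^j$ is constant on the event $D_S=\{Y_t\in S,\,Y_{t+1}\in S\}$. So $D_S$ contributes $|\mathbb E[\Delta F_t^j\mathbf 1_{D_S}]|$. Now $\tilde A$ has mean zero on $\{Y_{t+1}\in S\}$, and $\tilde A'$ has mean zero on $\{Y_t\in S\}$. Hence
$$\mathbb E[(\tilde A+\tilde A')\mathbf 1_{D_S}]=-\mathbb E\big[\tilde A\,\mathbf 1_{\{Y_t\notin S,\,Y_{t+1}\in S\}}\big]-\mathbb E\big[\tilde A'\,\mathbf 1_{\{Y_t\in S,\,Y_{t+1}\notin S\}}\big].$$
The events $D_S$ therefore contribute at most $\mathbb E[(|\tilde A|+|\tilde A'|)\mathbf 1_D]+C\mathcal E_t$ in total. This proves (12).

**Summing over scales.** Let $I_j=\sum_t\mathbb E[g_tU_t^j\Delta V_t^j]$. For very negative $j$, the classes are singletons and $I_j$ is the sum we want. For very large $j$, there is one class, and $I_j=0$ because $\mathbb Eg_t=0$.

Put $U^\circ=U^j-U^{j+1}$ and $V^\circ=V^j-V^{j+1}$. Then
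$$I_j-I_{j+1}=\sum_t\mathbb E\Big[g_t\Big(U_t^\circ\Delta V_t^j-V_{t+1}^\circ\Delta U_t^{j+1}+\Delta(U^{j+1}V^\circ)_t\Big)\Big].$$
Bound the first two terms using (11), (12) and $\kappa_{j+1}\le\kappa_j$. Bound the third using (8). This gives
$$|I_j-I_{j+1}|\le C(1+2^j\kappa_j)\sum_t\mathcal E_t+C\big(\mathbb E|U_0|+\mathbb E|U_n|\big).$$
The difference vanishes unless $\mathcal P_j\ne\mathcal P_{j+1}$, which happens for at most $k-1$ values of $j$. Summing over these and using (10) proves the Claim. ∎

**Dyadic decomposition.** Fix a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{\alpha\in2^{\mathbb Z}}\chi(u/\alpha)=1$ for all $u>0$. Fix a smooth $\psi$ with values in $[0,1]$, supported in $[1/8,8]$ and equal to 1 on $[1/4,4]$. Define
$$U(a,b)=a\chi(a)\chi(b),\qquad V(a,b)=b\psi(a)\psi(b).$$

For $\alpha,\beta\in2^{\mathbb Z}$, write $(a,b)=(u_t/\alpha,v_t/\beta)$ and $(a',b')=(u_{t+1}/\alpha,v_{t+1}/\beta)$. Put $U_t=U(a,b)$ and $V_t=V(a,b)$. If at least one of the two points lies in $\Sigma=[1/8,8]^2$, set
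$$\hat\eta_t=\frac{\eta_t}{\alpha\beta}=a\big(\sqrt{b'}-\sqrt b\big)^2+b'\big(\sqrt a-\sqrt{a'}\big)^2.$$
Otherwise set $\hat\eta_t=0$. For $F\in\{U,V\}$, take
$$A_t=\partial_1F(a',b')\,(a'-a),\qquad A_t'=\partial_2F(a,b)\,(b'-b).$$
Their conditional means vanish as required, by (1).

We verify (9). If neither point lies in $\Sigma$, all terms vanish. Suppose $(a,b)\in\Sigma$. The first term of $\hat\eta_t$ is then at least $c\min\{|b'-b|,|b'-b|^2\}$. There are two cases.

- If $b'\ge1/16$, the second term is at least $c\min\{|a'-a|,|a'-a|^2\}$.
- If $b'<1/16$, the first term is at least $c$, and $A_t=0$.

In both cases the third bound of (9) holds, and $\hat\eta_t\ge c\min\{1,d^2\}$ with $d=|a'-a|+|b'-b|$. The same conclusions hold when $(a',b')\in\Sigma$, by exchanging $a$ with $b'$ and $b$ with $a'$.

The first bound of (9) follows because $F$ is bounded and Lipschitz. The second is Taylor's theorem when $d\le1$. When $d>1$ it follows from the other two, since then $\hat\eta_t\ge c$.

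Since $v_t=0$ forces $v_{t+1}=0$ almost surely,
$$u_t(v_{t+1}-v_t)=\sum_{\alpha,\beta}\alpha\beta\,U_t\,(b'-b).$$
If $U_t\ne0$, then $\Delta V_t=b'-b$ unless $d\ge1/4$. In that case the two differ by at most $b'\le C\hat\eta_t$. So always $|U_t(b'-b)-U_t\Delta V_t|\le C\hat\eta_t$.

Finally, each point lies in a bounded number of the rescaled copies of $\Sigma$. Hence
$$\sum_{\alpha,\beta}\alpha\beta\,\hat\eta_t\le C\eta_t,\qquad\sum_{\alpha,\beta}\alpha\beta\,\mathbb E|U_t|\le C\,\mathbb E[u_tv_t]=CJ.$$
Multiplying the Claim by $\alpha\beta$ and summing proves Lemma 4. ∎

### A.4 Proof of Theorem 2

We index the database from time 0 and begin with two observations.

**Bounding the ignorant loss.** Consider a lazy, stationary binary chain with $P(1,0)\ge1/12$. Apply symmetric randomized response with log-likelihood ratio $h$, that is, with flip probability $1/(1+e^h)$. Let
$$\phi(u)=\ln\frac{P(1,1)e^u+P(1,0)}{P(0,1)e^u+P(0,0)}.\tag{13}$$
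The log-likelihood ratio $r_i$ of the reports to the right of $i$ satisfies $r_i=\phi(r_{i+1}\pm h)$, starting from 0. Binary chains are reversible, so the same recursion holds on the left.

We have $\phi(0)=0$, and $0\le\phi'\le11e/(11e+1)<0.97$ on $[-1,1]$. If $h\le1/34$, induction gives $|r_i|\le33h$. So for every length,
$$\varepsilon_0\le67h\qquad(h\le1/34).\tag{14}$$
If also $P(0,1)\ge1/12$, then $|\phi|\le\ln12$, and so $\varepsilon_0\le h+5$ for every $h$.

**Bounding the informed loss.** Suppose some output has likelihood proportional to $e^{hS}$ given $X_0=x$, where $S$ is a function of $X_1,\dots,X_n$. For a set $G$ of states, put
$$\Lambda(h)=\ln\mathbb E[e^{hS}\mid X_0=x,\ X_n\in G].$$
Both $e^{\Lambda(h)}$ and $\mathbb E[e^{hS}\mid X_0=x]$ are averages over $y$ of $\mathbb E[e^{hS}\mid X_0=x,X_n=y]$. So their log-ratio is at most the loss of the adversary who knows $X_0$ and targets $X_n$. Jensen's inequality, the convexity of $\Lambda$, and $\Lambda(0)=0$ now give
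$$\varepsilon_*\ge h\big(\mathbb E[S\mid X_0=x]-\Lambda(h_0)/h_0\big)\qquad(0\le h\le h_0).\tag{15}$$

**The case $k<12$.** Use the binary chain with $P(1,0)=1/4$ and $P(0,1)=p/(4-4p)$, so that $\pi(1)=p$. Take $x=1$, $G=\{1\}$, $n=\lfloor L\rfloor$, and the all-zero output. Then $S=-\sum_{t=1}^nX_t$, and
$$\mathbb E[S\mid X_0=1]\ge-3-np\ge-4.$$
Staying at 1 has probability $(3/4)^n$. Leaving and returning has probability at most $np$. Hence, for large $C_0$,
$$\Lambda(1)\le\ln\big(e^{-n}+np(4/3)^n\big)\le-L/2.$$
With $h=\min\{1/34,\varepsilon/67\}$, (14) and (15) give $\varepsilon_0\le\varepsilon$ and $\varepsilon_*\ge cL\min\{1,\varepsilon\}$. Randomized response on a single tuple gives $\varepsilon_*=\varepsilon_0=\varepsilon$. The better of these two examples proves the theorem for $k<12$.

**The chain for $k\ge12$.** Let $m=\lfloor k/4\rfloor\ge3$, $d=1/m$ and $r=6mp$. A state consists of a sign $\sigma\in\{\pm1\}$ and a position. The position lies either on the ring $\mathbb Z_m$ or in a waiting line of $m$ sites.

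With probability $3/4$ a step does nothing. Otherwise it performs the following *update*.

1. Draw a fresh sign $\sigma$ with mean $d$.
2. If the position is on the ring, add $\sigma$ to it.
3. If the position is now ring site 0, move it to the first waiting site. If instead it is a waiting site, advance it with probability $r$. The last waiting site advances to ring site 0.

Give each ring site weight $r$ and each waiting site weight 1. For either sign, operations 2 and 3 preserve these weights. So in the stationary chain, the position at any one time is independent of the entire sign sequence. The chain is lazy and irreducible, has $4m\le k$ states, and satisfies $\min\pi\ge r/(6m)=p$.

The mechanism applies randomized response with log-likelihood ratio $2h$ to the sign. By the independence just noted, its ignorant loss equals that of the sign chain. Both switching probabilities of the sign chain are at least $1/12$. Thus $\varepsilon_0\le134h$ for $h\le1/68$, and $\varepsilon_0\le2h+5$ always.

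**The range $\varepsilon\ge L$.** Take $2h=\varepsilon-5$, $n=m-2$ and $X_0=(-1,1)$. The hypothesis $X_n=(+1,m-1)$ forces $\sigma_1=\dots=\sigma_n=+1$. Under the hypothesis $X_n=X_0$, all these signs are $-1$ with probability at least $(3/4)^n$. The all-minus output therefore gives $\varepsilon_*\ge(m-2)(\varepsilon-6)\ge ck\varepsilon$, as required.

**The range $\varepsilon<L$.** Start from $x=(+1,1)$. Let $G$ be the set of states whose position is on the ring. Take the all-plus output, so that $S=\sum_{t=1}^n\sigma_t$. Put
$$n=\lfloor c_1m^3L\rfloor,\qquad h_0=c_2/m,$$
for small absolute constants $c_1,c_2$.

The differences $(\sigma_t-d)-\frac34(\sigma_{t-1}-d)$ are bounded martingale increments. They sum to $(S-nd)/4+O(1)$. The initial condition $\sigma_0=+1$ and the Azuma–Hoeffding bound therefore give
$$\mathbb ES\ge nd,\qquad\mathbb Ee^{2h_0S}\le Ce^{Cn/m^2}.\tag{16}$$

Split $\{X_n\in G\}$ into the event $\mathrm{Stay}$, that the position remains in $\{1,\dots,m-1\}$, and the remainder, $\mathrm{Return}$.

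To estimate $\mathrm{Stay}$, let $0\le h\le h_0$ and define
$$\kappa=\sqrt{1-d^2}\,\cos\frac\pi m,\qquad\lambda(h)=\frac{3\cosh h+\sqrt{9\sinh^2h+\kappa^2}}4,\qquad w_\sigma=\frac{1+\sigma d}{8\lambda(h)e^{-h\sigma}-6}.$$
In the trigonometric expressions, $\pi$ is the usual constant. Since $(4\lambda e^{-h}-3)(4\lambda e^h-3)=\kappa^2$, we have $2\sqrt{w_+w_-}\cos(\pi/m)=1$. So the function
$$\Psi(s)=(w_-/w_+)^{s/2}\sin(\pi s/m)$$
vanishes at $0$ and $m$, and satisfies $\Psi(s)=\sum_\sigma w_\sigma\Psi(s+\sigma)$. It follows that $\Phi(\sigma,s)=\Psi(s)/(\lambda(h)-\frac34e^{h\sigma})$ satisfies
$$\tfrac34e^{h\sigma}\Phi(\sigma,s)+\sum_{\sigma'}\tfrac{1+\sigma'd}8\,e^{h\sigma'}\Phi(\sigma',s+\sigma')=\lambda(h)\Phi(\sigma,s).$$
Thus $\Phi$ is a positive eigenfunction for the chain weighted by $e^{h\sigma_t}$ and killed on leaving $\{1,\dots,m-1\}$.

We have $\kappa>0.47$ and $|\ln(w_-/w_+)|\le C/m$. So $\max\Phi/\min\Phi\le Cm$ on these states, and
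$$\frac{\lambda(h)^n}{Cm}\le\mathbb E[e^{hS}\mathbf 1_{\mathrm{Stay}}]\le Cm\,\lambda(h)^n.\tag{17}$$
The formula for $\lambda$ also gives $e^{-C/m^2}\le\lambda(0)\le\lambda(h)\le\lambda(0)e^{Ch^2}$.

The event $\mathrm{Return}$ requires $m$ advances along the waiting line. For large $C_0$, its probability is therefore at most $(nr)^m\le e^{-mL/2}$. By Cauchy–Schwarz and (16),
$$\mathbb E[e^{h_0S}\mathbf 1_{\mathrm{Return}}]\le Ce^{Cn/m^2-mL/4}\le C\lambda(0)^n,$$
provided $c_1$ is small. Combining this with (17) at $h=h_0$ and at $h=0$ gives
$$\Lambda(h_0)\le Ch_0^2n+C\ln m\le h_0nd/2.$$
For the last inequality, choose $c_2$ small and then $C_0$ large, using $L\ge C_0\ln k$.

Now (15) and (16) give $\varepsilon_*\ge hnd/2\ge chk^2L$ for all $h\le h_0$. Taking $h=\min\{h_0,\varepsilon/134\}$ yields $\varepsilon_0\le\varepsilon$ and $\varepsilon_*\ge c\min\{kL,k^2L\varepsilon\}$. Since $\varepsilon<L$, this proves the theorem. ∎

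### A.5 Proof of Theorem 4

Assume $\varepsilon_0<\infty$. For a symmetric chain, (13) becomes
$$\phi(u)=2\operatorname{artanh}\big((1-2\theta)\tanh(u/2)\big).$$
It maps the log-odds of $X_t$ to those of $X_{t+1}$. It is odd and increasing, and $\phi'$ decreases on $[0,\infty)$. Hence
$$\phi(u+s)-\phi(u)\le2\phi(s/2)\qquad(s\ge0).\tag{18}$$

Let $h_t=\max_z\ln\big(B_t(z\mid1)/B_t(z\mid0)\big)\ge0$. Define $\ell_1=0$ and $\ell_{t+1}=\phi(\ell_t+h_t)$, and define $r_t$ in the same way from the right. The output attaining all these maxima shows that $\ell_i+h_i+r_i\le\varepsilon_0$.

Fix any adversary and any output. Let $a$ be the nearest known index to the left of the target $i$, with $a=0$ if there is none. For $a<t\le i$, let $o_t$ be the log-odds of $X_t$ given $x_a$, with no conditioning if $a=0$. Let $o_t+D_t$ be the log-odds given also $\mathbf z_{a+1:t-1}$.

We claim that $D_t\le2\ell_t$. Indeed $D_{a+1}=0$, and by induction and (18),
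$$D_{t+1}\le\phi(o_t+2\ell_t+h_t)-\phi(o_t)\le2\phi(\ell_t+h_t/2)\le2\ell_{t+1}.$$
The reports on the left contribute exactly $D_i$ to the log-likelihood ratio of $X_i=1$ against $X_i=0$. Arguing in the same way on the right, that ratio is at most $2\ell_i+h_i+2r_i\le2\varepsilon_0$. Exchanging 0 and 1 bounds the opposite ratio.

For sharpness, put $\mu=\ln\frac{1-\theta}\theta$ and use randomized response with log-likelihood ratio 2. Since $|\phi|\le\mu$, we have $\varepsilon_0\le2\mu+2$.

Let $n=\lceil2\mu\rceil+1$. Suppose the adversary knows $X_{i-n}=X_{i+n}=0$ and observes only ones. The log-odds $o_t+D_t$ start at $-\mu$ and evolve by
$$u\mapsto\phi(u+2)\ge\min\{u+2,\mu\}-\ln2.$$
So $o_i+D_i\ge\mu-\ln2$. For small $\theta$, the prior log-odds satisfy $o_i\le\ln(2n\theta)=-\mu+O(\ln\mu)$. Each side therefore contributes at least $2\mu-O(\ln\mu)$, and $\varepsilon_*/\varepsilon_0\to2$ as $\theta\to0$. ∎

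## References

[1] D. Chakrabarti, J. Gao, A. Saraf, G. Schoenebeck, F.-Y. Yu. Optimal local Bayesian differential privacy over Markov chains. arXiv:2206.11402, 2022.

[2] B. Yang, I. Sato, H. Nakagawa. Bayesian differential privacy on correlated data. SIGMOD, 2015.

[3] D. Kifer, A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM Trans. Database Syst.* 39(1), 2014.

[4] A. Ghosh, R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. ITCS, 2017.

[5] S. Song, Y. Wang, K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. SIGMOD, 2017.

[6] L. Massny, R. Bitar, F. Ye, S. El Rouayheb. The right to be forgotten under correlation: privacy–utility tradeoffs. arXiv:2610.17088, 2026.

[7] Y. Li, X. Ren, S. Yang, X. Yang. Impact of prior knowledge and data correlation on privacy leakage: a unified analysis. arXiv:1906.02606, 2019.

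[8] J. Zhao, J. Zhang, H. V. Poor. Dependent differential privacy for correlated data. IEEE Globecom Workshops, 2017.

[9] M. Lange, P. Guerra-Balboa, J. Parra-Arnau, T. Strufe. Balancing privacy and utility in correlated data: a study of Bayesian differential privacy. *PVLDB* 18(11), 2025.

[10] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65, 1993.

[11] E. Thiede, B. Van Koten, J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431, 2014.

[12] E. Solan, N. Vieille. Perturbed Markov chains. arXiv:math/0306248, 2003.

[13] M. Braverman, A. Rao, R. Raz, A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM J. Comput.* 43(3), 2014.

[14] C. H. Lee, E. Pyne, S. Vadhan. Fourier growth of regular branching programs. RANDOM, 2022.

[15] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69(3), 2004.

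[16] R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[17] V. L. Alev, N. Anari, L. C. Lau, S. Oveis Gharan. Graph clustering using effective resistance. ITCS, 2018.

[18] J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.* 14, 1981.
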